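# Can one quadratic follower replace an equilibrium? Symmetry in KKT-constrained bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** When the follower in a bilevel program returns a Karush-Kuhn-Tucker (KKT) point of a quadratic program, the lower level is an affine variational inequality with a symmetric matrix. We ask whether this symmetry restricts the responses open to the leader if auxiliary variables are allowed. We assume that the leader ranges over a polytope in $\mathbb R^n$, that the lower-level feasible sets are nonempty polytopes, and that the upper level does not constrain the follower's variables. Up to an arbitrarily small error there is no restriction: every nonsymmetric lower level is approximated by concave quadratic programs with at most $n+2$ negative eigenvalues. For $n\ge2$, at least $\lfloor n/2\rfloor+1$ can be necessary. Exact replacement is always possible for $n=1$ and can fail for every $n\ge 2$. For $n=12$ it fails on an open set of matrices.

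**Keywords** Bilevel programming · Nonconvex quadratic programming · KKT points · Affine variational inequalities · Representability · Degree theory

## 1 Introduction

This article concerns the lower level of the bilevel programs studied by Le Thi Hoai An, Pham Dinh Tao, Nguyen Canh and Thoai [14]. The leader chooses $x$ in a polytope $X\subset\mathbb R^n$ with nonempty interior. The follower returns a KKT point of the possibly nonconvex program

$$\min\ y^TPx+\tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad y\in Y(x):=\{y\in\mathbb R^d: Dx+Ey+b\le0\}.\tag{1}$$

We assume throughout that $Y(x)$ is nonempty and bounded for every $x\in X$. In (1) one may take $Q$ symmetric, and the set $K(x)$ of KKT points is then described by

$$y\in Y(x),\qquad -(Px+Qy+q)\in N_{Y(x)}(y),\tag{2}$$

where $N$ denotes the normal cone. System (2) also makes sense for nonsymmetric $Q$. It then models equilibria, for instance of several followers, and we still write $K(x)$ for its solution set.

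Suppose that the leader observes an affine output $L(x,y)\in\mathbb R^m$. The leader then minimizes a function $f$ over

$$\Gamma=\{(x,L(x,y)):x\in X,\ y\in K(x)\}.\tag{3}$$

We call $\Gamma$ an *equilibrium graph* if $Q$ is arbitrary, and a *KKT graph* if $Q$ is symmetric. It is a *$k$-KKT graph* if, in addition, $Q$ has at most $k$ negative eigenvalues. The number $d$ of follower variables is unrestricted. Our question is:

*Is every equilibrium graph a KKT graph?*

We allow no upper-level constraints on $y$. With them, even a linear follower represents every finite union of polytopes [2], and the question disappears.

We obtain the following answers.

- **Approximately, yes.** For every equilibrium graph $\Gamma$ and every open $U\supset\Gamma$ there is an $(n+2)$-KKT graph $\Gamma'$ with $\Gamma\subset\Gamma'\subset U$ (Corollary 5). More precisely, $k\ge1$ negative eigenvalues have the same approximating power as Brouwer fixed-point problems in dimension $k$ (Theorem 3). For $n\ge 2$, at least $\lfloor n/2\rfloor+1$ can be needed (Proposition 6).
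- **Exactly, yes for $n=1$** (Theorem 8).
- **Exactly, no for $n\ge2$.** An equilibrium graph with four follower variables contains no KKT graph (Theorem 10). For $n=d=12$ this happens on an open set of matrices $Q$ (Theorem 11). Both statements persist if the replacing follower may use any $C^2$ objective and any continuous output.

The classical symmetry principle [8] says when an operator is itself a gradient, and does not address auxiliary variables. The usual quadratic reformulation of a linear complementarity problem is free of spurious KKT points, for all right-hand sides, precisely for row sufficient matrices [6]. That result concerns one particular reformulation, whereas Theorems 10 and 11 exclude all reformulations of the kind above. The representability theorems of [2, 3] concern globally optimal followers. Günzel [10] showed that convex quadratic programs exhibit all generic local topological types of stationary point sets. Levy [15] represented semialgebraic fixed-point correspondences by Nash equilibria of games. We know of no earlier comparison of the two classes of graphs (3).

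Section 2 collects the tools. Section 3 treats approximation. Section 4 settles the case $n=1$ and derives an obstruction to exact representation, which Sect. 5 applies to two examples. Section 6 concludes.

## 2 Fixed-point graphs and degree

### 2.1 Fixed-point graphs

A *fixed-point graph of dimension $k$* is a set

$$\{(x,\pi(x,v)):x\in X,\ v=G(x,v)\},$$

where $G:X\times\mathbb R^k\to\mathbb R^k$ is continuous and bounded and $\pi:X\times\mathbb R^k\to\mathbb R^m$ is continuous. It is compact, and it projects onto $X$ by Brouwer's theorem. If it lies in an open set, it still does after a uniformly small change of $G$ and $\pi$. In such statements we may therefore take $G$ and $\pi$ smooth on $\mathbb R^n\times\mathbb R^k$.

For a $C^2$ function $\psi(x,y)$, let $K_\psi(x)$ be the set of stationary points of $\psi(x,\cdot)$ on $Y(x)$. A *stationarity graph* is a set (3) in which $K$ is replaced by $K_\psi$ and $L$ is any continuous map on the graph of $K_\psi$. Every KKT graph is a stationarity graph.

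**Proposition 1**

(i) *Every equilibrium graph is a fixed-point graph.*

(ii) *Every open set containing a $k$-KKT graph contains a fixed-point graph of dimension $k$.*

(iii) *For $\psi\in C^2$ there is a continuous $\varphi:X\times\mathbb R^d\to\mathbb R$ such that $F=\nabla_v\varphi$ is continuous and Lipschitz in $v$, the map $v-F(x,v)$ is bounded, and $K_\psi(x)$ is the zero set of $F(x,\cdot)$.*

*Proof* By Hoffman's bound, $Y(\cdot)$ is Hausdorff continuous on $X$. Minimizers of strictly convex functions over $Y(x)$ therefore depend continuously on the data.

(i) Let $G(x,v)$ be the projection of $v-Px-Qv-q$ onto $Y(x)$.

(ii) Use a difference-of-convex decomposition $Q=Q_1-R^TR$, with $Q_1$ positive semidefinite and $R\in\mathbb R^{k\times d}$. For $\eta>0$, let $S(x,v)$ minimize
$$\tfrac12y^T(Q_1+\eta I)y+(Px+q-R^Tv)^Ty$$
over $Y(x)$. Put $G=RS$ and $\pi=L(x,S)$. If $v=G(x,v)$, then $S(x,v)$ solves (2) with $Q+\eta I$ in place of $Q$. Limits of such solutions as $\eta\to0$ solve (2). The claim follows by compactness.

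(iii) For large $\rho$ take the Moreau envelope
$$\varphi(x,v)=\min_{y\in Y(x)}\{\psi(x,y)/\rho+\tfrac12|y-v|^2\}.$$
The problem is strongly convex. Its minimizer $T(x,v)$ is continuous, bounded and Lipschitz in $v$, and $F=v-T$. Finally, $v=T(x,v)$ if and only if $v\in K_\psi(x)$. □

### 2.2 Degree

Let $\Omega\subset\mathbb R^a$ be open and let $\Psi:\Omega\to\mathbb R^b$ be continuous with compact zero set. Choose a continuous $\chi\ge0$ with compact support in $\Omega$ that is positive on this zero set. Extending $\Psi/\chi$ by $\infty$ gives a map $S^a\to S^b$, whose homotopy class we denote by $[\Psi]$. A homotopy is *admissible* if its zeros form a compact subset of $[0,1]\times\Omega$. We use the following standard facts [11, 12].

**(D1)** The class $[\Psi]$ is invariant under admissible homotopies and under shrinking $\Omega$ around the zero set. It vanishes if $\Psi$ has no zeros. For $a=b$ it is the Brouwer degree.

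**(D2)** If $h$ is continuous, positively homogeneous and zero only at $0$, then $[h\circ\Psi]=[h]\circ[\Psi]$. The class $[\mathrm{id}\times h]$ is, up to sign, a suspension of $[h]$.

**(D3)** The class of the Hopf map
$$\mathcal H(a,b,c,e)=(ac+be,\ bc-ae,\ a^2+b^2-c^2-e^2)$$
is nonzero, and so are all its suspensions.

**(D4)** Let $0\in\operatorname{int}X$, and let $F:X\times\mathbb R^N\to\mathbb R^N$ and $\pi:X\times\mathbb R^N\to\mathbb R^n$ be continuous, with $v-F$ bounded. If $x\cdot\pi>0$ at all zeros of $F$ with $x\in\partial X$, then $(F,\pi)$ has degree $\pm1$ on $\operatorname{int}X\times\mathbb R^N$.

For (D4), deform $(F,\pi)$ linearly to $(F,x)$ and then to $(v,x)$.

## 3 Approximation by KKT graphs

### 3.1 Potentials with small defects

A vector field with a closed orbit admits no function that increases along it everywhere. The next lemma confines the necessary decrease to small disjoint sets. The choice of disjoint cross-sections follows Bowen and Walters [4]. The idea of confining a defect to small pieces goes back to Wilson's plugs [18] and to wrinkling [7].

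**Lemma 2** *Let $V$ be a smooth vector field on $\mathbb R^N$, $N\ge2$, without zeros on a compact set $A$, and let $\delta>0$. There are a smooth compactly supported function $\varphi$ and finitely many disjoint compact sets $W_j$ of diameter less than $\delta$ such that $V\cdot\nabla\varphi>0$ on $A\setminus\bigcup W_j$.*

*Proof* Choose finitely many flow boxes of diameter less than $\delta$, with coordinates $(u,s)\in\mathbb R^{N-1}\times(-3,3)$ in which $V$ is a positive multiple of $\partial/\partial s$. Choose them so that their cores $\{|u|\le1,\ |s|\le1\}$ cover $A$.

We select disjoint closed discs transverse to $V$, treating one box at a time. The discs already selected meet each segment $\{u\}\times[-2,2]$ of the current box in a finite set. Hence each $u$ with $|u|\le1$ is the centre of a closed ball $D$ such that $D\times\{s\}$ misses those discs for all $s$ in some subinterval of $(1,2)$. Take finitely many such balls $D_j$ whose interiors cover $\{|u|\le1\}$, and select the discs $D_j\times\{s_j\}$ at distinct heights $s_j$.

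After the last box, thicken the discs to $W_j=D_j\times[s_j,s_j+\eta]$. For small $\eta$ these sets are disjoint and $s_j+\eta<2$. Let $\kappa_j\ge0$ be smooth and positive exactly on $\operatorname{int}D_j$. Let $\omega_j$ be smooth and supported in $[-2,s_j+\eta]$, with $\omega_j'>0$ on $(-2,s_j)$.

The function $\kappa_j(u)\omega_j(s)$, extended by zero, has nonnegative derivative along $V$ outside $W_j$. That derivative is positive on $\operatorname{int}D_j\times[-1,1]$. The sum of these functions is the required $\varphi$. □

### 3.2 Negative eigenvalues and fixed-point dimension

We use lower levels of the form

$$\min\ s-\tfrac12|v|^2\quad\text{s.t.}\quad(x,v,s,z)\in\mathcal P,\tag{4}$$

where $\mathcal P$ is a polytope, the variables are $(v,s,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^m$, and the output is $z$.

**Theorem 3** *For $k\ge1$ and a compact set $\Gamma\subset X\times\mathbb R^m$, the following are equivalent.*

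(i) *Every open $U\supset\Gamma$ contains a fixed-point graph of dimension $k$.*

(ii) *Every open $U\supset\Gamma$ contains a $k$-KKT graph.*

(iii) *For every open $U\supset\Gamma$, some program* (4) *has a KKT graph $\Gamma'$ with $\Gamma\subset\Gamma'\subset U$.*

*Proof* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1(ii). Assume (i). Let $U_\varepsilon$ be the open $\varepsilon$-neighbourhood of $\Gamma$ in the maximum norm. We construct $\Gamma'$ with $\Gamma\subset\Gamma'\subset U_{2\varepsilon}$.

Take a fixed-point graph $\Gamma_0\subset U_\varepsilon$ of dimension $k$, with $G$ smooth. Let $B$ be a cube whose interior contains the closure of the range of $G$. Put $C=X\times B$ and $V(x,v)=(0,v-G(x,v))$, and let $Z$ be the zero set of $V$ in $C$.

*Step 1: a smooth potential.* Choose finitely many $(x^l,z^l)\in\Gamma$ such that every point of $\Gamma$ is within $\varepsilon/2$ of one of them in the maximum norm. Choose disjoint closed balls $B_l\subset\operatorname{int}B$ that miss the closure of the range of $G$. Put
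$$X_l=\{x\in X:\|x-x^l\|_\infty\le\varepsilon/2\}.$$
Modify $\pi$ away from $Z$ so that $\pi=z^l$ on $X_l\times B_l$.

The set $O=\{(x,v)\in C:(x,\pi(x,v))\in U_\varepsilon\}$ is relatively open and contains $Z\cup\bigcup_l(X_l\times B_l)$. Let $A_0\subset O$ be a compact neighbourhood of this union in $C$, and let $A$ be the closure of $C\setminus A_0$. Choose $\delta$ so that the $\delta$-neighbourhood of $A_0$ in $C$ lies in $O$, and the $\delta$-neighbourhood of $\Gamma_0$ lies in $U_\varepsilon$.

Apply Lemma 2, replace each $W_j$ by $W_j\cap C$, and discard empty sets. If $W_j$ meets $A_0$, then $W_j\subset O$. Otherwise choose $(x_j,v_j)\in W_j$ and $(x_j,z_j)\in\Gamma_0$, and redefine $\pi=z_j$ on $W_j$. By disjointness, $\pi$ remains continuous on the compact set $W=A_0\cup\bigcup W_j$. Extend it continuously from $W$ to $C$. We now have

$$(x,\pi(x,v))\in U_\varepsilon\ \text{ on }W,\qquad V\cdot\nabla\varphi>0\ \text{ on }C\setminus W.\tag{5}$$

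Subtract from $\varphi$ large bump functions supported away from $A$, so that for $x\in X_l$ the minimum of $\varphi(x,\cdot)$ over $B_l$ is not attained on $\partial B_l$. Then scale $\varphi$ so that its Hessian has norm at most $1/2$. Neither change affects (5).

If $v$ is stationary for $\varphi(x,\cdot)$ on $B$, testing with the point $G(x,v)\in B$ gives $V\cdot\nabla\varphi\le0$. Thus *all stationary pairs $(x,v)$ lie in $W$*.

*Step 2: a quadratic program.* Write $p=(x,v)$ and $g_0(p)=\varphi(p)+\frac12|p|^2$. The Hessian of $g_0$ lies between $\frac12I$ and $\frac32I$. Let $p_i$ be the vertices of a triangulation of $C$ of mesh at most $h$, and put

$$\mathcal P=\operatorname{conv}\{(p_i,g_0(p_i),\pi(p_i))\}+\{0\}\times\{0\}\times[-\varepsilon,\varepsilon]^m .$$

Let $g(p)$ be the least $s$ for which $(p,s,z)\in\mathcal P$ for some $z$. Jensen's inequality and linear interpolation give $g_0\le g\le g_0+h^2$.

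If convex weights $\lambda_i$ represent $(p,g(p))$, strong convexity gives $\sum\lambda_i|p_i-p|^2\le4h^2$. Hence $\sum\lambda_i\pi(p_i)-\pi(p)\to0$ uniformly as $h\to0$. The set of $z$ with $(p,g(p),z)\in\mathcal P$ is therefore a nonempty union of cubes of radius $\varepsilon$, whose centres tend uniformly to $\pi(p)$.

*Step 3: the inclusions.* A KKT point of (4) satisfies $s'-s\ge v\cdot(v'-v)$ for all feasible $(v',s',z')$. Thus $s=g(x,v)$ and

$$\varphi(x,v')-\varphi(x,v)+\tfrac12|v'-v|^2\ge-h^2\qquad(v'\in B).$$

Consider a limit $(x,v,z)$ of such points as $h\to0$. It satisfies this inequality with $h=0$, so $(x,v)$ is stationary and lies in $W$. Also $\|z-\pi(x,v)\|_\infty\le\varepsilon$. By (5), $(x,z)\in U_{2\varepsilon}$. Compactness gives $\Gamma'\subset U_{2\varepsilon}$ for small $h$.

Conversely, let $(x,z)\in\Gamma$ be within $\varepsilon/2$ of $(x^l,z^l)$. The function $g(x,\cdot)-\frac12|\cdot|^2$ differs from $\varphi(x,\cdot)+\frac12|x|^2$ by at most $h^2$. For small $h$, uniformly in $x\in X_l$, it therefore attains its minimum over $B_l$ at an interior point $v$. Since $\pi(x,v)=z^l$, Step 2 shows that $(v,g(x,v),z)$ is feasible for small $h$. It is a local minimizer of (4), so $(x,z)\in\Gamma'$. □

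### 3.3 How many negative eigenvalues are needed

The upper bound is an application of the Pontryagin–Thom construction.

**Proposition 4** *An open set $U$ that contains a fixed-point graph contains one of dimension $n+2$.*

*Proof* Take $G$ and $\pi$ smooth on $\mathbb R^n\times\mathbb R^N$. By Sard's theorem we may add a small constant to $G$ so that $0$ is a regular value of $v-G$. The zero set $M$ is then an oriented, stably parallelizable $n$-manifold. Its projection $p:M\to\mathbb R^n$ is proper and has degree $\pm1$. Choose $\delta>0$ such that $(x,\pi(w))\in U$ whenever $x\in X$, $w\in M$ and $|p(w)-x|<\delta$.

Let $S$ be the unit sphere of $\mathbb R^{n+2}$. Since $\mathbb R^n\times S$ has dimension $2n+1$, Whitney's theorem [12] gives a closed embedding $j:M\to\mathbb R^n\times S$ whose first component is within $\delta$ of $p$. Its normal bundle is stably trivial of rank $n+1>\dim M$, and hence trivial.

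Choose a framing that induces the orientation of $M$, and fix $u_0\in S$. The Pontryagin–Thom construction gives $H:\mathbb R^n\times S\to S$ with $H^{-1}(u_0)=j(M)$, such that each $H(x,\cdot)$ has degree $\pm1$. After a reflection fixing $u_0$, the degree is $1$.

Since $X$ is convex, Hopf's theorem gives a continuous family $H_r:X\times S\to S$, $r\ge0$, with $H_r=H$ for $r\le2$ and $H_r(x,u)=u$ for $r\ge3$. Define
$$G'(x,ru)=ru-rH_r(x,u)+u_0\qquad(r\ge0,\ u\in S).$$
This map is continuous and bounded. Its fixed points form the set $j(M)\cap(X\times S)$. As output, use a continuous extension of $\pi\circ j^{-1}$. □

**Corollary 5** *Let $\Gamma$ be an equilibrium graph, or any fixed-point graph, and let $U\supset\Gamma$ be open. Some program* (4) *with $k=n+2$ has a KKT graph $\Gamma'$ with $\Gamma\subset\Gamma'\subset U$.*

*Proof* Combine Proposition 1(i), Proposition 4 and Theorem 3. □

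In particular, given $\varepsilon>0$, one such follower satisfies
$$\min_\Gamma f-\varepsilon\le\min_{\Gamma'}f\le\min_\Gamma f$$
for all 1-Lipschitz leader objectives $f$ at once. The linear growth in $n$ cannot be avoided.

**Proposition 6** *Let $1\le k\le n/2$. There is a $(k+1)$-KKT graph with a neighbourhood that contains no $k$-KKT graph.*

*Proof* Embed $\mathbb RP^k$ in $\operatorname{int}X$, which is possible since it embeds in $\mathbb R^{2k}$ [17]. Attach a short arc at a point $\ell_0$. Write the points of the resulting set as $(\ell,t)$, where $t=0$, or $\ell=\ell_0$ and $t\in[0,2]$. Let $u_0$ be a unit vector of the line $\ell_0$, and let $\Pi_\ell$ be the orthogonal projector onto $\ell$.

Let $G(\ell,t,v)$ be the projection of $2\Pi_\ell v+tu_0$ onto the unit ball of $\mathbb R^{k+1}$. Extend $G$ to a bounded continuous map over $X$, and use the output $v$. The fixed points at $(\ell,0)$ are $0$ and the two unit vectors $\pm u$ of $\ell$. At $(\ell_0,t)$ they are $u_0$ and, when $t\le1$, also $-tu_0$ and $-u_0$.

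Let $U$ be the open neighbourhood of this graph defined by requiring outputs to be at distance less than $1/3$

- from $\{0,\pm u\}$ over $(\ell,0)$;
- from $\{u_0\}\cup[-u_0,0]$ over the arc;
- from $u_0$ over $(\ell_0,2)$.

By Theorem 3, $U$ contains a $(k+1)$-KKT graph. By Proposition 1(ii), it remains to exclude a fixed-point graph of dimension $k$ in $U$.

Suppose that $(G',\pi')$ defines one, and put $F=v-G'$. For $u\in S^k$, let $F_u=F(\mathbb Ru,0,\cdot)$ and
$$O_u=\{v:|\pi'(\mathbb Ru,0,v)-u|<1/2\}.$$
The degree of $F_u$ on $O_u$ is locally constant in $u$, hence constant. Now continue the zeros with output near $u_0$ along the arc. At its end they are all the zeros, so this degree is $1$.

Consider the map $(u,v,v')\mapsto(F_u(v),F_u(v'))$ on the open set where $v\in O_u$ and $v'\in O_{-u}$. It has compact zero set. It is equivariant for the free involution $(u,v,v')\mapsto(-u,v',v)$ and the interchange of its two components. After a small equivariant perturbation, its zero set is a closed $k$-manifold $M$ whose projection to $S^k$ has degree $1$ modulo $2$.

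The induced map $M/\mathbb Z_2\to\mathbb RP^k$ also has odd degree. So the class $w\in H^1(M/\mathbb Z_2;\mathbb Z_2)$ of the double cover satisfies $w^k\ne0$. But $O_u\cap O_{-u}=\emptyset$, so $(v-v')/|v-v'|$ is an equivariant map $M\to S^{k-1}$. This forces $w^k=0$, a contradiction. □

## 4 Exact representation

### 4.1 One leader variable

We first evaluate piecewise affine functions inside a quadratic program. Related constructions appear in [9].

**Lemma 7** *Let $Y$ be a fixed box. Let $\psi$ be a quadratic function of $(x,y)$ plus a linear combination of terms $a(x,y)_+^2$ with $a$ affine. Let $L$ be continuous and piecewise affine. Then the resulting stationarity graph is a KKT graph.*

*Proof* For $R>\max|a|$,
$$a_+^2=\min_{0\le u\le R}(u+a)^2,\qquad -a_+^2=\min_{0\le u\le R}\{(u-a)^2-a^2\}.$$
Replace each term of $\psi$ by a positive multiple of one of these quadratic expressions, with a new variable $u$. Stationarity in $u$ forces the unique minimizer. At that minimizer, the gradient in the old variables equals the gradient of the replaced term.

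Adding both expressions, with two new variables, therefore leaves the stationarity conditions for the old variables unchanged. It also makes $a_+$ available as the second new variable. By the max–min representation [16], finitely many repetitions of this operation make $L$ affine in the variables. Terms of the objective that depend only on $x$ can be dropped. □

**Theorem 8** *Let $X=[0,1]$. For $\Gamma\subset X\times\mathbb R^m$ the following are equivalent.*

(i) *$\Gamma$ is a KKT graph.*

(ii) *$\Gamma$ is an equilibrium graph.*

(iii) *$\Gamma$ is a finite union of polytopes, and one of its connected components projects onto $X$.*

*Proof* Clearly (i) implies (ii). Enumerating active sets shows that an equilibrium graph is a finite union of polytopes. Browder's theorem [5] says that the fixed-point set of a continuous family of self-maps of a compact convex set, parametrized by $[0,1]$, has a component projecting onto $[0,1]$. With Proposition 1(i), this gives (iii).

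Assume (iii). Write $\Gamma=\Pi_1\cup\dots\cup\Pi_r$, where the polytope $\Pi_j$ projects onto $[a_j,b_j]$. Choose a piecewise affine path $(\xi,\zeta):[0,1]\to\Gamma$ with $\xi(0)=0$ and $\xi(1)=1$. Put $t_j=2j+2$ and $T=2r+3$. Choose continuous piecewise affine functions $\alpha,\beta$ such that

- $\alpha(t)=\xi(t)+t$ on $[0,1]$, and $\alpha(t)>t+1$ on $(1,3]$;
- $\beta(s)=-s$ on $[0,2]$, and $\beta(s)\ge-s$ on $[2,3]$;
- on $[3,\infty)$ both are nonnegative, with zero sets $\{t_1,\dots,t_r\}$ and $\bigcup_j(t_j+[a_j,b_j])$ respectively.

Let $F(x,t)=\alpha(t)+\beta(t+x)$. It equals $\xi(t)-x$ for $t\in[0,1]$ and is positive for $t\in(1,3]$. For $t\ge3$ it vanishes exactly when $t=t_j$ and $x\in[a_j,b_j]$ for some $j$.

The function $\psi(x,t)=\int_0^t\alpha+\int_0^{t+x}\beta$ has the form required in Lemma 7, and $\partial_t\psi=F$. Since $F(x,0)\le0<F(x,T)$, its stationary points on $[0,T]$ are exactly the zeros of $F$.

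Add a variable $w$ of zero cost, ranging over a box that contains all outputs occurring in $\Gamma$. For $t\le1$ let the output be $\zeta(t)$. For $t=t_j$ and $x\in[a_j,b_j]$, let it be the Euclidean projection of $w$ onto $\{z:(x,z)\in\Pi_j\}$. These are continuous piecewise affine maps on disjoint polytopes, so they have a common continuous piecewise affine extension. The resulting graph is $\Gamma$, and Lemma 7 gives (i). □

### 4.2 An obstruction for gradients

For general maps, zeros that exist at only one value of a parameter can be topologically essential. This is the mechanism of Hopf bifurcation [1]. We show that it cannot occur for gradients. The statement is a local relative of Laudenbach's work on homotopy classes of nonsingular closed 1-forms [13], and we give a direct proof.

**Proposition 9** *Let $\varphi(t,v)$ be continuous for $t$ near $0$ and $v\in\mathbb R^N$. Suppose that $\Phi=\nabla_v\varphi$ is continuous and locally Lipschitz in $v$. Let $O\subset\mathbb R^N$ be bounded and open, and assume that all zeros of $\Phi$ with $v\in\overline O$ lie in $\{0\}\times O$. Then, for all small $\tau>0$, the restriction of $\Phi$ to $(-\tau,\tau)\times O$ is admissibly homotopic to a map without zeros.*

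*Proof* Put $\xi_t=\Phi(t,\cdot)/|\Phi(t,\cdot)|^2$. Along the flow of $\xi_t$, the function $\varphi(t,\cdot)$ increases at rate $1$.

Since $\Phi(0,\cdot)\ne0$ on $\partial O$, there are $r,M>0$ such that, for all small $|t|$, the field $\xi_t$ is defined on the closed $r$-neighbourhood of $\partial O$ and satisfies

$$|\xi_t(v')|\le M,\qquad \xi_t(v')\cdot\xi_0(v)>0\qquad(v\in\partial O,\ |v'-v|\le r).\tag{6}$$

Let $O_r$ be the closed $r$-neighbourhood of $O$, and put $\ell_0=r/(2M)$. Write $\varphi_\pm=\varphi(\pm\tau,\cdot)$ and $\xi_\pm=\xi_{\pm\tau}$. Take $\tau$ so small that (6) holds for $|t|\le\tau$ and
$$\eta:=\max_{O_r}|\varphi_+-\varphi_-|<\ell_0/2.$$
Both fields $\xi_\pm$ are defined and locally Lipschitz near $O_r$.

For $v\in\overline O$, $u\in[0,1]$ and $0<\ell\le\ell_0$, start at $v$ and follow $\xi_-$ for time $(1-u)\ell$. Then follow $\xi_+$ for time $u\ell$, and call the endpoint $\gamma$. By (6), the path stays in $O_r$. If $v\in\partial O$, it stays within distance $r$ of $v$. Define
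$$H_\ell(u,v)=(\gamma-v)/\ell,\qquad H_0(u,v)=(1-u)\xi_-(v)+u\xi_+(v).$$
This is a continuous homotopy with the following properties.

- For $v\in\partial O$, (6) gives $H_\ell(u,v)\cdot\xi_0(v)>0$.
- For $u\in\{0,1\}$, the map $H_\ell$ does not vanish. Indeed $\xi_\pm\ne0$, and for $\ell>0$ one of $\varphi_\pm$ strictly increases along the whole path.
- The map $H_{\ell_0}$ has no zeros at all. Switching from $\varphi_+$ to $\varphi_-$ and back loses at most $2\eta$, so
$$\varphi_+(\gamma)\ge\varphi_+(v)+\ell_0-2\eta>\varphi_+(v).$$

Finally, set $t=(2u-1)\tau$. The linear homotopy from $\Phi$ to $H_0$ has no zeros for $u\in\{0,1\}$, where the two maps are positive multiples of each other. By (6), it has none for $v\in\partial O$ either. □

## 5 Examples without an exact representation

### 5.1 Two leader variables

Let $X=[-2,2]^2$ and $\Diamond=\{w\in\mathbb R^2:\|w\|_1\le1\}$. The follower's variables are $y=(w,a)\in Y=\Diamond\times[0,1]^2$, the output is $w$, and

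$$Q=\begin{pmatrix}1&1&-2&-2\\0&0&0&0\\-1&0&1&0\\0&-1&0&1\end{pmatrix},\qquad P=\begin{pmatrix}-1&0\\0&-1\\0&0\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\\0\\0\end{pmatrix}.$$

The last two rows of (2) give $a=w_+$. The equilibrium graph is therefore

$$\Gamma^*=\{(x,w)\in X\times\Diamond:\ x-(1-\|w\|_1,\,0)\in N_\Diamond(w)\}.$$

Over $x^*=(\frac12,0)$ it contains the loop $\|w\|_1=\frac12$, which disappears as soon as $x_2\ne0$.

**Theorem 10** *The set $\Gamma^*$ contains no stationarity graph, and in particular no KKT graph.*

*Proof* Suppose that it does. Take $F=\nabla_v\varphi$ from Proposition 1(iii), and extend the output to a continuous map $\pi=(\pi_1,\pi_2)$. At every zero of $F$ we have $(x,\pi)\in\Gamma^*$. Consequently,

$$F=0,\quad\|\pi\|_1<1\qquad\Longrightarrow\qquad x=(1-\|\pi\|_1,\,0).\tag{7}$$

Let $w^*=(\frac12,0)$. At a zero of $F$ with $x\in\partial X$, (7) forces $\|\pi\|_1=1$. Hence $x\in N_\Diamond(\pi)$ and $x\cdot\pi=\|x\|_\infty=2$, so that $x\cdot(\pi-w^*)>0$. By (D4), the map $\Psi=(F,\pi-w^*)$ has degree $\pm1$. By (7), its zeros lie in $\{x^*\}\times Z$, where
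$$Z=\{v:F(x^*,v)=0,\ \|\pi(x^*,v)\|_1=\tfrac12\}.$$

Choose a bounded open $O\supset Z$ such that $0<\|\pi\|_1<1$ for $v\in\overline O$ and $x$ near $x^*$. By (7), the gradient family $\Phi(t,v)=F((\frac12,t),v)$ satisfies the hypotheses of Proposition 9. Let $\tau$ be small, and let $\Phi_\sigma$, $\sigma\in[0,1]$, be the resulting homotopy. The open set
$$\Omega=\{(x,v):\|x-x^*\|_\infty<\tau,\ v\in O,\ \pi_1(x,v)>0\}$$
contains all zeros of $\Psi$. On $\Omega$, deform linearly:

$$(F,\ \pi_1-\tfrac12,\ \pi_2)\ \simeq\ (F,\ \tfrac12-x_1,\ \pi_2)\ \simeq\ (\Phi(x_2,v),\ \tfrac12-x_1,\ \pi_2).$$

Neither deformation changes the zero set. For the first, (7) gives $\pi_1-\frac12=\frac12-x_1$ wherever $F$ and $\pi_2$ vanish in $\Omega$. For the second, $F=\Phi$ wherever $x_1=\frac12$.

Now replace $\Phi$ by $\Phi_\sigma$. This homotopy is admissible on $\Omega$, because the condition $\pi_2=0<\pi_1$ is closed on the region where $\pi\ne0$. It ends in a map without zeros. Hence $\Psi$ has degree $0$, a contradiction. □

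Adding dummy leader variables gives an example for every $n\ge2$, since a representation would restrict to a two-dimensional slice.

### 5.2 An open set of matrices

The preceding example has infinite solution sets. The next one shows that the failure does not depend on such a degeneracy. For $Q\in\mathbb R^{12\times12}$, let $Y=[0,1]^{12}$ and $X=[-R,R]^{12}$, where $R>\max_{y\in Y}|Qy-y|$. Put

$$\Gamma_Q=\{(x,y)\in X\times Y:\ x-Qy\in N_Y(y)\}.$$

**Theorem 11** *There is a nonempty open set of matrices $Q$ for which $\Gamma_Q$ contains no stationarity graph, and in particular no KKT graph.*

*Proof* *Step 1: the matrices.* The number $a\odot b=|a+b|-|a-b|$ has the sign of $ab$. Define
$$h_0(a,b,c,e)=(a\odot c+b\odot e,\ \ b\odot c-a\odot e,\ \ |a|+|b|-|c|-|e|).$$
The linear homotopy from $h_0$ to $\mathcal H$ vanishes only at the origin. To see this, first suppose that exactly one of the pairs $(a,b)$ and $(c,e)$ is zero. Then the third component is nonzero.

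If neither pair is zero, the terms of the first two components have the signs of $ac,\ be$ and of $bc,\ -ae$. The product of these four numbers is $-(abce)^2$. If it is negative, one component has two terms of the same sign. If it is zero, one component has exactly one nonzero term. This proves the assertion.

Write $w=(a,b,c,e,w_5,\dots,w_{12})$, and let $\ell_5,\dots,\ell_{12}$ be the linear forms $a\pm c$, $b\pm e$, $b\pm c$, $a\pm e$. Define $h_1:\mathbb R^{12}\to\mathbb R^{11}$ as follows. Its first three components are those of $h_0$, with $|w_j|$ in place of $|\ell_j|$. Its other eight components are $w_j-\ell_j$.

The map $h_1$ vanishes only at $0$. It is admissibly homotopic to $h_0\times\mathrm{id}$: deform $w_j$ to $\ell_j$ in the first three components, and then deform $w_j-\ell_j$ to $w_j$ in the others. So $[h_1]$ is a suspension of $[\mathcal H]$.

We can write $h_1(w)=C'w_+-Cw_-$ with $11\times12$ matrices $C,C'$, where $w_-=w_+-w$. By homogeneity, small changes of these matrices preserve both the zero set and the class. Perturb $C$ to have rank $11$, and solve $CQ=C'$. For this $Q$ and all nearby matrices,
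$$h(w)=C(Qw_+-w_-)$$
vanishes only at $0$, and $[h]$ is a suspension of $[\mathcal H]$.

*Step 2: the obstruction.* For $(x,y)\in\Gamma_Q$ put $w=y+x-Qy$. Then $y$ is the projection of $w$ onto $Y$, and $|w-x|<R$. If $\|w\|_\infty<1$, then $y=w_+$ and $x=Qw_+-w_-$.

Suppose that $\Gamma_Q$ contains a stationarity graph. Take $F$ from Proposition 1(iii), and let $\pi$ be a continuous map equal to the corresponding $w$ at the zeros of $F$. For $x\in\partial X$ we have $|w-x|<|x|$, so $x\cdot w>0$. By (D4), the map $\Psi=(F,\pi)$ has degree $\pm1$. Its zero set has the form $\{0\}\times Z$.

Choose a bounded open $O\supset Z$ such that $\|\pi\|_\infty<1$ for $v\in\overline O$ and $x$ near $0$. Use linear coordinates $x=(x',t)$ with $x'=Cx$. At the zeros of $F$ in this region we have $x'=h(\pi)$. If also $x'=0$, then $\pi=0$, and hence $x=0$ and $v\in Z$. Proposition 9 therefore applies to $\Phi(t,v)=F((0,t),v)$.

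For small $\tau$, on the set $\{|x'|<\tau,\ |t|<\tau,\ v\in O\}$, the linear homotopies
$$(F,\ h\circ\pi)\ \simeq\ (F,\ x')\ \simeq\ (\Phi(t,v),\ x')$$
keep the zero set fixed. The last map has class zero by Proposition 9. By (D2) and (D3), the first has class $[\mathrm{id}\times h]\circ[\Psi]\ne0$. This is a contradiction. □

**Remark 12** Almost every $Q$ in this open set has all principal minors nonzero. For such $Q$, the relative interior of each face of $Y$ contains at most one solution, so $K(x)$ is finite for every $x$.

## 6 Conclusion

Under the standing assumptions, a follower that returns KKT points of a concave quadratic program can approximate any affine equilibrium constraint to any accuracy. The number of negative eigenvalues required in the worst case is linear in the leader's dimension. Exact replacement is always possible with one leader variable and can fail with two or more.

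Three questions remain open. We have not characterized the exact KKT graphs for $n\ge2$. The worst-case number of negative eigenvalues has only been located between $\lfloor n/2\rfloor+1$ and $n+2$. Finally, we give no bound on the number of constraints in (4), so our results make no claim about polynomial-time reductions.
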